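# A comparison theorem for the modified AOR method on a class of Hermitian matrices with arbitrary signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Huang showed that a cyclic preconditioner accelerates the AOR method for a class of L-matrices. For consistently ordered Hermitian matrices with unit diagonal, we replace their sign condition by a phase condition. It holds for all symmetric L-matrices, and for all Hermitian five-point and seven-point matrices on rectangular grids in the natural order, whatever their signs.

If the eliminated entries have modulus at most 1/2, the preconditioner never slows a convergent SOR iteration with $0<w\le1$. We determine exactly when it gives a strict improvement, and bound the gain with a constant independent of the order of the matrix. The same holds for AOR with $0\le r<w\le1$, except for the Jacobi method, when 1/2 is replaced by a positive constant depending only on $r$ and $w$. Examples show that the Jacobi method must be excluded and that the phase condition cannot be dropped.

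## 1. Introduction

Discretized differential equations lead to linear systems

$$Ax=f,\qquad A\in\mathbb C^{n\times n},\quad n\ge3. \tag{1.1}$$

Diffusion problems usually give nonpositive off-diagonal entries. Magnetic Schrödinger operators and gauge Laplacians give Hermitian matrices whose off-diagonal entries have arbitrary phases.

We normalize $A=I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular, and write $B=L+U$ for the Jacobi matrix. The AOR method [3] has iteration matrix

$$\mathcal L_{rw}=I-w(I-rL)^{-1}A. \tag{1.2}$$

The choices $r=w$, $(r,w)=(1,1)$ and $(r,w)=(0,1)$ give the SOR, Gauss–Seidel and Jacobi methods.

One can try to speed up (1.2) by eliminating some entries of $A$ first. Gunawardena et al. [2] eliminated the first superdiagonal, and Evans et al. [1] a corner entry. Wu and Huang [10] combined the two in a preconditioner $I+\tilde S$, with iteration matrix $\tilde{\mathcal L}_{rw}$. Their Theorem 4.2 concerns irreducible L-matrices with $0<a_{1n}a_{n1}<1$ whose products $a_{i,i+1}a_{i+1,i}$ are less than 1 and not all zero. For $0\le r\le w\le1$, $w\ne0$, $r\ne1$, it states that $\rho(\tilde{\mathcal L}_{rw})$ is less than, equal to or greater than $\rho(\mathcal L_{rw})$ according as $\rho(\mathcal L_{rw})$ is less than, equal to or greater than 1.

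Later work [6, 7, 9] enlarged the class of preconditioners. In particular, Song [7, Theorem 3.1] proves the non-strict comparison for $0\le r\le1$, $0<w\le1$ and every $Q\ge0$ with zero diagonal such that $A$ and $(I+Q)A$ are L-matrices. He also gives many conditions for strictness. These results rest on Perron–Frobenius theory and need the sign condition. Convergence theorems are known for H-matrices; see, for example, [4]. However, we know of no comparison of the two actual spectral radii for a class of matrices whose signs cannot be removed by a diagonal similarity.

This paper gives such a comparison. Let $A$ be Hermitian and consistently ordered, and let it satisfy the phase condition (P) of Section 3. Let $C$ be obtained from $B$ by deleting the entries in the eliminated positions and their transposes. If those entries have modulus at most 1/2, then every convergent SOR iteration with $0<w\le1$ satisfies

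$$1-\rho(\tilde{\mathcal L}_{ww})\ge\Bigl(1+\tfrac1{50}\,\rho(B)\bigl(\rho(B)-\rho(C)\bigr)\Bigr)\bigl(1-\rho(\mathcal L_{ww})\bigr).$$

The improvement is strict exactly when $\rho(C)<\rho(B)$. Theorem 4.5 proves this and, with other constants, covers the whole parameter range of [10] except the Jacobi method, where the statement is false. The matrix need not be an H-matrix. We do not recover the earlier theorems for L-matrices that are not symmetrizable or not consistently ordered.

## 2. Preliminaries

We write $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

**DEFINITION 2.1 ([11]).** A real matrix is an *L-matrix* if its diagonal entries are positive and its other entries are nonpositive.

**DEFINITION 2.2 ([11]).** The matrix $A$ is *consistently ordered* if there are integers $\ell_i$ such that $\ell_j-\ell_i=1$ whenever $i<j$ and $a_{ij}$ or $a_{ji}$ is nonzero.

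For such a matrix and $\mu\ne0$, put $\Lambda_\mu=\operatorname{diag}(\mu^{\ell_i})$. The similarity $X\mapsto\Lambda_\mu^{-1}X\Lambda_\mu$ multiplies each entry of $U$ by $\mu$ and each entry of $L$ by $\mu^{-1}$. Taking $\mu=-1$ shows that $B$ is similar to $-B$.

**LEMMA 2.3 ([8]).** *If $|X|\le Y$ entrywise, then $\rho(X)\le\rho(Y)$. The inequality is strict if $Y$ is irreducible and $|X|\ne Y$.*

Let $0\le r\le1$ and $0<w\le1$. For $b\ge0$ define

$$m(b)=\tfrac12\Bigl(rb+\sqrt{r^2b^2+4(1-r)}\Bigr),\qquad a(b)=b\,m(b),\qquad R(b)=1-w+w\,a(b).$$

Then $m^2=1-r+ra$. The function $m$ is nondecreasing, $a$ and $R$ are strictly increasing, and all three equal 1 at $b=1$. On $[0,1]$ we have $m^2\ge a$, and hence

$$b\le m(b)\le1,\qquad a(\beta)-a(b)\ge\beta(\beta-b)\qquad(0\le b\le\beta\le1). \tag{2.1}$$

With $\lambda\in\mathbb C$ we always associate numbers $\tau,\alpha,\mu$ by

$$\lambda=1-w\tau,\qquad \alpha=1-\tau,\qquad \mu^2=1-r\tau=1-r+r\alpha. \tag{2.2}$$

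The next lemma is a form of the classical eigenvalue relation of Young and Hadjidimos [3, 11].

**LEMMA 2.4.**

1. *If $\alpha=\mu t$ with $-\beta\le t\le\beta$, then $|\lambda|\le R(\beta)$. If $\beta>0$, $r<1$ and $(r,w)\ne(0,1)$, equality forces $\alpha=a(\beta)$.*
2. *If $A$ is Hermitian and consistently ordered, then $\rho(\mathcal L_{rw})=R(\rho(B))$.*

PROOF. We have $|\alpha|^2\le\beta^2|1-r+r\alpha|\le\beta^2(1-r+r|\alpha|)$. Thus $|\alpha|\le a(\beta)$ and $|\lambda|=|1-w+w\alpha|\le R(\beta)$. Equality requires $|\alpha|=a(\beta)$ and equality in both triangle inequalities. This gives $\alpha\ge0$ if $w<1$ or $0<r<1$.

For part 2, $\lambda$ is an eigenvalue exactly when $\det(\alpha I-\mu^2L-U)=\det(\alpha I-\mu B)$ vanishes. Part 1 gives the upper bound, and the eigenvalue $\rho(B)$ of $B$ attains it. ∎

## 3. The preconditioned AOR iterative method

From now on $A$ is Hermitian with unit diagonal, and indices are read modulo $n$. Put $s_i=-a_{i,i+1}$, assume that $s:=\max_i|s_i|<1$, and let

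$$\tilde S=\begin{bmatrix}0&s_1&&\\&\ddots&\ddots&\\&&0&s_{n-1}\\ s_n&&&0\end{bmatrix}.$$

Then $\|\tilde S\|=s$. As in [10], split $\tilde A=(I+\tilde S)A=\tilde D-\tilde L-\tilde U$ into diagonal, strictly lower and strictly upper parts. Here $\tilde D=I-\tilde S\tilde S^*=\operatorname{diag}(d_i)$ with $d_i=1-|s_i|^2$. The preconditioned iteration matrix is

$$\tilde{\mathcal L}_{rw}=I-w(\tilde D-r\tilde L)^{-1}\tilde A. \tag{3.1}$$

A diagonal similarity of $A$ induces the same similarity of (1.2) and (3.1). So the results also apply to matrices diagonally similar to those considered.

Put

$$C=B-\tilde S-\tilde S^*,\qquad B_\zeta=C+\zeta\tilde S+\bar\zeta\tilde S^*\quad(|\zeta|=1).$$

**DEFINITION 3.1.** The matrix $A$ satisfies *condition* (P) if $\rho(B_\zeta)\le\rho(B)$ for all $|\zeta|=1$.

**LEMMA 3.2.** *Condition (P) holds in each of the following cases.*

1. *$A$ is an L-matrix.*
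2. *There are integers $h_i$ such that $h_{i+1}=h_i+1$ whenever $s_i\ne0$, and $h_i=h_j$ whenever $C_{ij}\ne0$.*

PROOF. In the first case $|B_\zeta|=B$, and Lemma 2.3 applies. In the second, $\operatorname{diag}(\zeta^{h_i})$ transforms $B$ into $B_\zeta$. ∎

The second case depends only on the zero pattern of $A$. The following factorized form of the eigenvalue problem is the basis of our proofs.

**LEMMA 3.3.** *Let $A$ be consistently ordered, and put $G=I-(1-r)\tilde S\tilde S^*$. With either choice of $\mu$ in (2.2), $\lambda$ is an eigenvalue of $\tilde{\mathcal L}_{rw}$ if and only if*

$$(I+\mu\tilde S)(I-\mu B)x=\tau Gx\quad\text{for some }x\ne0. \tag{3.2}$$

PROOF. Write $\tilde S=S+S'$, where $S'$ contains only the corner entry. Since $S'L=0$,

$$\tilde U=U-S+SU,\qquad \tilde D-\tilde L=I-L-SL+S'-S'U.$$

Using $G=rI+(1-r)\tilde D$, we obtain

$$\begin{aligned}\tilde A-\tau(\tilde D-r\tilde L)&=\mu^2(\tilde D-\tilde L)-\tilde U+(1-\mu^2)I-\tau G\\&=(I+S+\mu^2S')(I-\mu^2L-U)-\tau G.\end{aligned}$$

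The left side is singular exactly when $\lambda$ is an eigenvalue. For $\mu\ne0$, the similarity $\Lambda_\mu$ turns the last matrix into $(I+\mu\tilde S)(I-\mu B)-\tau G$. The determinants of these last two matrices are polynomials in $\mu$ for fixed $\tau$, so they also agree at $\mu=0$. ∎

## 4. Main results

The proof of the comparison theorem requires four lemmas. The first supplies the inequalities that replace nonnegativity.

**LEMMA 4.1.** *Suppose that $\|B_\zeta\|\le\beta$ for all $|\zeta|=1$. For a unit vector $z$, put $c=z^*Cz$ and $\sigma=z^*\tilde Sz$. Then*

$$2|\sigma|\le\beta-|c|,\qquad \|\tilde Sz\|^2+\|\tilde S^*z\|^2\le\beta^2-c^2\le2\beta(\beta-|c|).$$

*In particular, $\rho(C)\le\beta$.*

PROOF. The first inequality follows from $|c+2\operatorname{Re}(\zeta\sigma)|\le\beta$ for all $|\zeta|=1$. For the second, the mean of $\|B_\zeta z\|^2$ over the unit circle is $\|Cz\|^2+\|\tilde Sz\|^2+\|\tilde S^*z\|^2$. ∎

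The next three lemmas share the following hypothesis.

**(H)** The matrix $A$ is consistently ordered, $0\le r\le w\le1$, $w\ne0$ and $0<b\le\beta<1$. Moreover, $\|B_\zeta\|\le\beta$ for all $|\zeta|=1$, and $\tilde{\mathcal L}_{rw}$ has an eigenvalue $\lambda$ with $|\lambda|=R(b)$.

Under (H) we abbreviate

$$m=m(b),\qquad a=a(b),\qquad \eta=\frac{\beta-b}{1-a(\beta)}.$$

The aim is to bound $\beta-\rho(C)$ by a multiple of $\eta$.

Replacing $A$ by $\bar A$ if necessary, assume $\operatorname{Im}\lambda\ge0$. Since $\mu^2=1-r/w+(r/w)\lambda$, we have $|\mu|\le m$, and we can take $\mu$ in the closed first quadrant. Let $\Gamma=G^{-1}-I$, a nonnegative diagonal matrix. For $\mu\ne0$ and $|t|\le\beta$, define

$$\varphi(t)=\frac1\mu\Bigl(1-\frac\tau{1-\mu t}\Bigr)=\frac{\alpha-\mu t}{\mu(1-\mu t)}.$$

**LEMMA 4.2.** *Assume (H), $\mu\ne0$ and $\|\Gamma\|\le\gamma$. Let $\chi,\varepsilon\ge0$, and put*

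$$k=1-i\chi,\qquad h=\operatorname{Re}\frac k\mu,\qquad N(t)=\operatorname{Re}\frac{k\tau}{(1-\mu b)(1-\mu t)}.$$

*Suppose that*

$$h>0,\qquad \operatorname{Re}\bigl(k\varphi(b)\bigr)\ge0,\qquad \frac{1-\varepsilon}2\le N(t)\le\frac4{1-a(\beta)}\quad(|t|\le\beta). \tag{4.1}$$

*Then, for some $\delta\ge\beta-\rho(C)$,*

$$\bigl(1-\chi-2\varepsilon-(1+\chi^2)\gamma\beta/h\bigr)\,\delta\le8\eta.$$

PROOF. Scale $x$ in (3.2) so that $z=(I-\mu B)x$ is a unit vector. Put $q=\tilde Sz$, $\sigma=z^*q$ and $\delta=\beta-z^*Cz$. Lemma 4.1 gives $2|\sigma|\le\delta$ and $\|q\|^2\le2\beta\delta$. Equation (3.2) becomes

$$\tau x=(I+\Gamma)(z+\mu q). \tag{4.2}$$

Multiplying by $z^*/\mu$ gives

$$z^*\varphi(B)z+\sigma+\bigl(\mu^{-1}z^*\Gamma z+z^*\Gamma q\bigr)=0. \tag{4.3}$$

We multiply (4.3) by $2k$ and bound the real parts of its three terms.

Since $\varphi(t)-\varphi(b)=\tau(b-t)/((1-\mu b)(1-\mu t))$, condition (4.1) gives

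$$\operatorname{Re}(k\varphi(t))\ge(\beta-t)N(t)-(\beta-b)N(t)\ge\tfrac12(1-\varepsilon)(\beta-t)-4\eta.$$

Also $\beta-z^*Bz=\delta-2\operatorname{Re}\sigma\le2\delta$. By the spectral theorem, the first term contributes at least $\delta-2\operatorname{Re}\sigma-2\varepsilon\delta-8\eta$.

The second term contributes at least $2\operatorname{Re}\sigma-\chi\delta$. With $X=\|\Gamma^{1/2}z\|$, the third contributes at least

$$2hX^2-2|k|\sqrt\gamma\,\|q\|X\ge-\frac{|k|^2\gamma\|q\|^2}{2h}\ge-\frac{|k|^2\gamma\beta\delta}h.$$

Adding the three bounds proves the lemma. ∎

**LEMMA 4.3.** *Assume (H), $r=w$ and $s\le1/2$. Then $\beta-\rho(C)\le50\eta$.*

PROOF. The claim is trivial if $\eta\ge\beta/50$. Otherwise $\beta-b\le\eta<\beta/50$, so $\beta/m\le\beta/b\le50/49$.

Here $\mu^2=\lambda$, so $\mu=me^{i\psi}$ with $0\le\psi\le\pi/2$. Moreover, $w\tau=1-\mu^2$ and $w(1-a)=1-m^2$. Put

$$u=1-w,\qquad \gamma=\frac u{4-u},\qquad \Theta=\frac{2+4\gamma}{3-\gamma}=\frac{4+u}{6-2u},\qquad \chi_0=w\Theta.$$

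Then $\|\Gamma\|\le\gamma$ and $\Theta\le5/4$. Since $0\le u<1$,

$$\chi_0=\frac{4-3u-u^2}{6-2u}\le\frac23,\qquad 1-\chi_0-\frac32\gamma\ge\frac{2-\frac54u+u^2}{6-2u}\ge\frac14. \tag{4.4}$$

*Step 1: a bound on $\psi$.* Take $x,z,q,\sigma$ as in (4.2), and put

$$v=\tau x=G^{-1}(z+\mu q),\qquad y=\operatorname{Im}\mu,\qquad g=z^*G^{-1}z,\qquad \sigma'=z^*G^{-1}q.$$

Because $x^*Bx$ is real, $\operatorname{Im}(\bar\mu x^*z)=-y\|x\|^2$. Multiplying by $w|\tau|^2$ gives

$$\operatorname{Im}\bigl(\bar\mu(1-\mu^2)v^*z\bigr)=-wy\|v\|^2.$$

Substituting $v^*z=g+\overline{\mu\sigma'}$ and using $\mu^2=m^2+2iy\mu$, we find

$$-m^2(1-m^2)\operatorname{Im}\sigma'=y\bigl[(1+m^2)g+2\operatorname{Re}(\mu\sigma')-w\|v\|^2\bigr].$$

The diagonal entries of $G$ are at least $w$, so

$$w\|v\|^2\le v^*Gv=g+2\operatorname{Re}(\mu\sigma')+m^2q^*G^{-1}q.$$

As $g\ge1$ and $\|q\|\le1/2$, the bracket is therefore at least $m^2(g-q^*G^{-1}q)\ge m^2(3-\gamma)/4$. By Lemma 4.1, $|\sigma'|\le|\sigma|+\gamma\|q\|\le\beta(\frac12+\gamma)$. Consequently

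$$y\le\Theta\beta(1-m^2),\qquad \sin\psi\le\chi_1(1-a),\quad\text{where }\chi_1=\tfrac{50}{49}\chi_0\le\tfrac{100}{147}. \tag{4.5}$$

*Step 2: the multiplier.* Choose

$$k=\frac{(1-\mu b)e^{-i\psi/2}}{(1-a)\cos(\psi/2)}=1-i\chi,\qquad \chi=\frac{1+a}{1-a}\cdot\frac{\sin\psi}{1+\cos\psi}.$$

By (4.5), $\cos\psi\ge1-\sin^2\psi\ge a$, and hence $\chi\le\chi_1$. Since $2\chi_1^2<1$,

$$h=\frac{\cos\psi-\chi\sin\psi}m\ge\frac{1-2\chi_1^2(1-a)}m\ge\frac am=b.$$

Next, $\alpha/\mu=(\mu-u/\mu)/w=b\cos\psi+ib'\sin\psi$, where $b'=(m+u/m)/w\ge b$. It follows that

$$\operatorname{Re}(k\varphi(b))=\frac{\operatorname{Re}\bigl(e^{-i\psi/2}(\alpha/\mu-b)\bigr)}{(1-a)\cos(\psi/2)}=\frac{(b'-b)\sin\psi\,\tan(\psi/2)}{1-a}\ge0.$$

*Step 3: bounds on $N$.* Put $\omega=2m(1-\cos\psi)$. Using $\cos(3\psi/2)=(2\cos\psi-1)\cos(\psi/2)$, we get

$$N(t)=\operatorname{Re}\frac{e^{-i\psi/2}(1-\mu^2)}{(1-m^2)\cos(\psi/2)(1-\mu t)}=\frac{(1-m^2)(1-mt)+\omega(m+t)}{(1-m^2)|1-\mu t|^2}.$$

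Since $|1-\mu t|^2=(1-mt)^2+\omega t$, this gives

$$N(t)=\frac1{1-mt}+\frac{\omega m(1-t^2)}{(1-m^2)(1-mt)|1-\mu t|^2}\ge\frac12.$$

For the upper bound, (4.5) gives $|1-\mu^2|^2=(1-m^2)^2+4y^2\le\frac{29}4(1-m^2)^2$. Also $\cos^2(\psi/2)\ge\frac12$ and $|1-\mu t|\ge1-a(\beta)$. Thus $N(t)\le4/(1-a(\beta))$, and (4.1) holds with $\varepsilon=0$.

Finally, $(1+\chi^2)\beta/h\le\frac{50}{49}(1+\chi_1^2)<\frac32$. By (4.4), the coefficient of $\delta$ in Lemma 4.2 is at least $\frac14-\frac2{147}>\frac15$. Hence $\beta-\rho(C)\le40\eta$. ∎

**LEMMA 4.4.** *Let $0\le r<w\le1$ and $(r,w)\ne(0,1)$. There are $s_0\in(0,\frac12]$ and $K\ge1$, depending only on $r$ and $w$, such that (H) and $s\le s_0$ imply $\beta-\rho(C)\le K\eta$.*

PROOF. Suppose not. Then there is a sequence of instances of (H), of arbitrary orders, along which

$$s\to0,\qquad \delta_0:=\beta-\rho(C)>0,\qquad \eta=o(\delta_0).$$

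We omit the sequence index. Note that $|\tau|\le2/w$, $|\alpha|\ge a$, $m\ge\sqrt{1-r}>0$ and $\beta-b\le\eta$.

Take a unit vector $x$ in (3.2), and put

$$c=x^*Cx,\qquad \sigma=x^*\tilde Sx,\qquad t_0=x^*Bx=c+2\operatorname{Re}\sigma,\qquad \delta_1=\beta-|c|\ge\delta_0.$$

We use the identity

$$(I+\mu\tilde S)^{-1}G=I-\mu\tilde S+\tilde S(I+\mu\tilde S)^{-1}\bigl(\mu^2\tilde S-(1-r)\tilde S^*\bigr).$$

Together with (3.2) and Lemma 4.1, it gives

$$1-\mu t_0=\tau(1-\mu\sigma+e),\qquad |e|\le3\bigl(\|\tilde Sx\|^2+\|\tilde S^*x\|^2\bigr)\le6\min(s^2,\beta\delta_1). \tag{4.6}$$

In particular, $\alpha=\mu t_0+o(1)$. Pass to a subsequence along which $\beta,t_0,\tau,\mu$ converge. Let $\beta_*$ be the common limit of $\beta$ and $b$.

*Case 1: $\beta_*=0$.* Then $\alpha\to0$. Equation (4.6) can be written as $\alpha=\mu(c+\bar\sigma)+\alpha\mu\sigma+\tau e$. Since $|\sigma|\le\delta_1/2$,

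$$mb=a\le|\alpha|\le m(\beta-\delta_1/2)+o(\delta_1).$$

This contradicts $\beta-b=o(\delta_1)$.

*Case 2: $\beta_*>0$.* The equality statement of Lemma 2.4, applied to the limits, shows that $\alpha\to a(\beta_*)$. Hence $\mu\to m(\beta_*)>0$ and $\lambda\to R(\beta_*)>0$.

We claim that $\tau/(1-a)\to1$. This is clear if $\beta_*<1$. If $\beta_*=1$, then $\tau\to0$ and $\mu,t_0\to1$. Since $1-\mu=r\tau/(1+\mu)$, equation (4.6) yields

$$0<1-t_0=\tau\bigl(1-r/2+o(1)\bigr),$$

so $\arg\tau\to0$. The equation $|1-w\tau|=1-w(1-a)$ gives $1-a=\operatorname{Re}\tau+O(|\tau|^2)$, and the claim follows.

Consequently $\mu-m=r(\alpha-a)/(\mu+m)=o(1-a)$. For $|t|\le\beta$ we have $1-mt\ge(1-\eta)(1-a)$. Thus $(1-\mu t)/(1-mt)\to1$ uniformly in $t$. With $k=1-i/2$, it follows that

$$N(t)=\frac{1+o(1)}{1-mt}\quad\text{uniformly for }|t|\le\beta,\qquad h\to\frac1{m(\beta_*)}\ge1.$$

Here $1-a(\beta)\le1-mt\le2$. Furthermore, since $\alpha-a=(\lambda-|\lambda|)/w$,

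$$\varphi(b)=\frac{\lambda-|\lambda|}{w\mu(1-\mu b)}\Bigl(1-\frac{rb}{\mu+m}\Bigr).$$

By (2.1), the last factor tends to a real number not less than $1/2$. The argument of the denominator tends to 0. Since $\operatorname{Im}\lambda\ge0$ and $\arg\lambda\to0$, the argument of $\lambda-|\lambda|$ tends to $\pi/2$ along those terms for which this number is nonzero. Therefore $\operatorname{Re}(k\varphi(b))\ge0$ eventually.

Lemma 4.2 now applies with $\chi=\frac12$, $\varepsilon\to0$ and $\gamma\to0$. It gives $(\frac12-o(1))\delta_0\le8\eta$, a contradiction. ∎

**THEOREM 4.5.** *Let $0\le r\le w\le1$, $w\ne0$ and $(r,w)\ne(0,1)$. There are constants $s_0\in(0,\frac12]$ and $K\ge1$, depending only on $r$ and $w$, with the following property. For $r=w$ one can take $s_0=\frac12$ and $K=50$.*

*Let $A$ be a consistently ordered Hermitian matrix with unit diagonal that satisfies (P) and $s\le s_0$.*

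1. *If $\rho(\mathcal L_{rw})<1$, then*
$$1-\rho(\tilde{\mathcal L}_{rw})\ge\Bigl(1+\frac{\rho(B)\bigl(\rho(B)-\rho(C)\bigr)}K\Bigr)\bigl(1-\rho(\mathcal L_{rw})\bigr). \tag{4.7}$$
*Either $\rho(C)<\rho(B)$ and $\rho(\tilde{\mathcal L}_{rw})<\rho(\mathcal L_{rw})$, or $\rho(C)=\rho(B)$ and $\rho(\tilde{\mathcal L}_{rw})=\rho(\mathcal L_{rw})$.*
2. *If $\rho(\mathcal L_{rw})=1$, then $\rho(\tilde{\mathcal L}_{rw})=1$.*
3. *If $\rho(\mathcal L_{rw})>1$, then $\rho(\tilde{\mathcal L}_{rw})>1$.*

PROOF. Take $s_0$ and $K$ from Lemma 4.3 or 4.4, and put $\beta=\rho(B)$. Since $\rho(\mathcal L_{rw})=R(\beta)$, the three cases are $\beta<1$, $\beta=1$ and $\beta>1$. For $0\le\theta\le1$, let $A_\theta=I-\theta B$. These matrices satisfy the hypotheses of the theorem.

(1) The case $\beta=0$ is trivial, so let $\beta>0$. Suppose that the matrix (3.1) for $A_\theta$ has an eigenvalue of modulus $R(\beta)$. Then $A_\theta$ satisfies (H) with $b=\beta$ and $\eta=0$. The lemmas give $\beta\le\rho(\theta C)\le\theta\beta$, so $\theta=1$. At $\theta=0$ all eigenvalues equal $1-w<R(\beta)$. By continuity, $\rho(\tilde{\mathcal L}_{rw})\le R(\beta)$.

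If $\rho(\tilde{\mathcal L}_{rw})\le1-w$, then $R(\beta)-\rho(\tilde{\mathcal L}_{rw})\ge w\beta^2\ge\beta^2(1-R(\beta))$, which implies (4.7). Otherwise $\rho(\tilde{\mathcal L}_{rw})=R(b)$ for some $b\in(0,\beta]$. By (2.1) and the lemmas,

$$R(\beta)-R(b)\ge w\beta(\beta-b)=\beta\eta\bigl(1-R(\beta)\bigr)\ge\frac{\beta(\beta-\rho(C))}K\bigl(1-R(\beta)\bigr).$$

This is (4.7).

By Lemma 4.1, $\rho(C)\le\beta$. If $\rho(C)=\beta$, choose a unit vector $z$ with $Cz=\pm\beta z$. The same lemma gives $\tilde Sz=\tilde S^*z=0$, so $Bz=\pm\beta z$ and $Gz=z$. Then $z$ solves (3.2) with $\lambda=R(\beta)$ and $\mu=\pm m(\beta)$. Hence the two spectral radii are equal.

(2) Apply (1) to $A_\theta$ and let $\theta\uparrow1$ to get $\rho(\tilde{\mathcal L}_{rw})\le1$. Since 1 is an eigenvalue of $B$, the matrix $A$ is singular. So 1 is an eigenvalue of $\tilde{\mathcal L}_{rw}$.

(3) Now $x_0^*Ax_0<0$ for some $x_0$. We adapt the energy argument behind the Ostrowski–Reich theorem [5].

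Suppose first that $r>0$. Multiplication by $\tilde{\mathcal L}_{rr}$ consists of the successive updates $x'=x+\xi e_i$, with $\xi=-r(\tilde Ax)_i/d_i$, for $i=1,\dots,n$. Put

$$p=r/2,\qquad \nu=G_{ii}/r,\qquad y=-(Ax')_{i+1},\qquad V_i(x)=x^*Ax-p|(Ax)_i|^2.$$

The update formula says that $-(Ax)_i=\nu\xi-s_iy$. Therefore

$$V_i(x)-V_{i+1}(x')=(2\nu-1-p\nu^2)|\xi|^2-2(1-p\nu)\operatorname{Re}(\bar\xi s_iy)+pd_i|y|^2.$$

This Hermitian form in $(\xi,y)$ is positive definite, because $pd_i>0$ and its determinant is

$$d_i(1-p)-(1-p\nu)^2\ge\tfrac38(2-r)-\tfrac1{64}(5-r)^2>0.$$

Summing over a sweep, we find positive constants $c_1,c_2,c_3$ such that, for all $x$,

$$V_1(x)-V_1(\tilde{\mathcal L}_{rr}x)\ge c_1\|x-\tilde{\mathcal L}_{rr}x\|^2\ge c_2\|Ax\|^2\ge c_3|V_1(x)|.$$

Since $V_1(x_0)<0$, the iterates of $x_0$ grow exponentially, and $\rho(\tilde{\mathcal L}_{rr})>1$. The identity $\tilde{\mathcal L}_{rr}=(1-r/w)I+(r/w)\tilde{\mathcal L}_{rw}$ then gives $\rho(\tilde{\mathcal L}_{rw})>1$.

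If $r=0$, then $\tilde{\mathcal L}_{0w}=I-wWA$, where $W=\tilde D^{-1}(I+\tilde S)$. Since $\|\tilde D^{-1}\tilde S\|\le\frac23$, we have $\operatorname{Re}(v^*Wv)\ge\frac13\|v\|^2$. Along $\dot x=-WAx$, the function $V=x^*Ax$ thus satisfies $\dot V\le-\frac23\|Ax\|^2\le-c_4|V|$ with $c_4>0$. The solution starting at $x_0$ grows exponentially. So $WA$ has an eigenvalue with negative real part, and $\rho(\tilde{\mathcal L}_{0w})>1$. ∎

The explicit constants carry over to extrapolated SOR.

**COROLLARY 4.6.** *Part 1 of Theorem 4.5 holds with $s_0=\frac12$ and $K=50$ whenever $0<w\le r\le1$.*

PROOF. We have $\tilde{\mathcal L}_{rw}=(1-w/r)I+(w/r)\tilde{\mathcal L}_{rr}$, and Lemma 2.4 gives $1-\rho(\mathcal L_{rw})=(w/r)(1-\rho(\mathcal L_{rr}))$. So (4.7) follows from the SOR case. The argument for $\rho(C)=\rho(B)$ is unchanged. ∎

**COROLLARY 4.7.** *Number the points of a rectangular grid of any dimension lexicographically. Let the first coordinate run fastest and take at least two values. Let $A$ be Hermitian positive definite with unit diagonal, coupling only nearest neighbours, and suppose $s\le\frac12$. Put $\kappa=\min_i(|s_{i-1}|^2+|s_i|^2)$. Then, whatever the signs or phases of the entries,*

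$$1-\rho(\tilde{\mathcal L}_{rw})\ge\Bigl(1+\frac\kappa{100}\Bigr)\bigl(1-\rho(\mathcal L_{rw})\bigr)>0\qquad(0<w\le r\le1).$$

PROOF. Take $\ell_i$ to be the sum of the coordinates of point $i$, and $h_i$ its first coordinate. Then $A$ is consistently ordered, and (P) holds by Lemma 3.2. Since $A$ is positive definite and $B$ is similar to $-B$, we have $\beta=\rho(B)<1$. Apply Lemma 4.1 to a unit vector with $|z^*Cz|=\rho(C)$. It gives $\kappa\le2\beta(\beta-\rho(C))$. Now use Corollary 4.6. ∎

**REMARK 1.** For the Dirichlet gauge Laplacian in $d$ dimensions, all neighbour couplings have modulus $1/(2d)$ after normalization. Thus $\kappa\ge1/(4d^2)$. The guaranteed factor of improvement depends neither on the mesh nor on the gauge field.

**REMARK 2.** The natural ordering in Corollary 4.7 has $a_{n1}=0$. A cyclic renumbering that starts in the middle of a grid line moves a coupling into the corner. It preserves (P). It also preserves consistent ordering, as one sees by adding 2 to $\ell_i$ for each index moved from the front to the back. So the corollary covers these orderings too.

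## 5. Numerical examples

The examples illustrate Theorem 4.5 and show why several of its restrictions are needed.

**EXAMPLE 5.1.** On a $2\times2$ grid, take $s,t>0$ and

$$B=\begin{bmatrix}0&s&t&0\\ s&0&0&-t\\ t&0&0&s\\ 0&-t&s&0\end{bmatrix}.$$

Then $A=I-B$ is consistently ordered and satisfies (P), and $\beta=\rho(B)=\sqrt{s^2+t^2}$. Restricting (3.2) to vectors of the form $(v,\pm v)$ gives the eigenvalue equations

$$(1-s^2)\alpha^2-\mu^2t^2\pm(1-r)\tau\mu ts^2=0. \tag{5.1}$$

Table 1 is obtained from (5.1) with $s=1/2$ and $t=3/4$. Here $\rho(\lvert B\rvert)=5/4$, so $A$ is not an H-matrix.

TABLE 1. Spectral radii for $s=1/2$, $t=3/4$.

| $w$ | $r$ | $\rho(\tilde{\mathcal L}_{rw})$ | $\rho(\mathcal L_{rw})$ |
|---|---|---|---|
| 1 | 1 | 0.7500 | 0.8125 |
| 0.5 | 0.5 | 0.9213 | 0.9360 |
| 0.5 | 0 | 0.9414 | 0.9507 |
| 1 | 0 | 1.1328 | 0.9014 |

The failure in the last row persists for arbitrarily small $s$. For the Jacobi method, one of the polynomials in (5.1) is $(1-s^2)\lambda^2-t^2-(1-\lambda)ts^2$. Its value at $-\beta$ is $s^2(1+\beta)(1-\beta-t)$, which is negative for $t=3/4$. So it has a root below $-\beta$, and no positive $s_0$ exists for $(r,w)=(0,1)$.

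Some bound on $s$ away from 1 is also necessary for SOR with $0<w<1$. Take $t^2=(1-s^2)/2$, so that $\beta<1$. Then (5.1) is a quartic in $\mu$ whose roots have sum $\pm w(1-w)ts^2/(1-s^2)$. Hence $\rho(\tilde{\mathcal L}_{ww})\to\infty$ as $s\uparrow1$.

**EXAMPLE 5.2.** Condition (P) cannot be omitted. Let $n=5$, and let the nonzero entries of the symmetric matrix $B$ above the diagonal be

$$B_{14}=B_{24}=B_{25}=\tfrac12,\qquad B_{15}=-\tfrac14.$$

Then $A$ is consistently ordered and $s=1/4$. Both Gauss–Seidel sweeps depend only on $(x_4,x_5)$. The original and preconditioned sweeps act on this pair by

$$\begin{bmatrix}1/2&1/8\\1/8&5/16\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1/2&1/8\\1/5&1/4\end{bmatrix},$$

respectively. Thus $\rho(\mathcal L_{11})=0.5625$, whereas $\rho(\tilde{\mathcal L}_{11})=3/8+\sqrt{13/320}\approx0.5766$.

**EXAMPLE 5.3.** Part 3 of Theorem 4.5 cannot be strengthened to $\rho(\tilde{\mathcal L}_{rw})\ge\rho(\mathcal L_{rw})$, in contrast with the L-matrix case. On a $5\times2$ grid, let the entries of $B$ along the two lines equal $s$. Let the five entries joining the lines be

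$$(c_1,\dots,c_5)=\bigl(4+\tfrac27s^2,\,-3,\,4-\tfrac{32}7s^2,\,-3,\,4-\tfrac{34}7s^2\bigr).$$

Take $r=w=1$. For $\mu\ne0$ and vectors $(x,x)$, equation (3.2) reads

$$(\mu-c_j)x_j-sx_{j-1}=\mu s\,(sx_j+c_{j+1}x_{j+1}+sx_{j+2}),\qquad j=1,\dots,5.$$

Here $x_0=x_6=0$, and the right side is absent for $j=5$. Vectors $(x,-x)$ give the negatives of the same five roots $\mu$.

As $s\to0$, two roots tend to $-3$ and three tend to 4. Put $\mu=4+s^2\xi/7$. The even equations give $x_j=s(x_{j-1}+16x_{j+1})/7+O(s^3)$, the error being linear in $x_1,x_3,x_5$. Substitute this into the odd equations and divide by $s^2/7$. Their coefficient matrix converges, locally uniformly in $\xi$, to

$$\xi I-\begin{bmatrix}18&-164&0\\1&0&-164\\0&1&-18\end{bmatrix},$$

whose determinant is $\xi(\xi^2+4)$. By Hurwitz's theorem, the three roots near 4 satisfy $|\mu|=4+o(s^2)$. However, $\rho(B)\ge c_1=4+2s^2/7$. Hence $1<\rho(\tilde{\mathcal L}_{11})<\rho(\mathcal L_{11})$ for all small $s>0$.

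## 6. Conclusion

For consistently ordered Hermitian matrices with suitably bounded eliminated entries, the acceleration found by Wu and Huang persists when the sign condition is replaced by condition (P). The Jacobi method is the only exception in their parameter range. A convergent iteration is strictly accelerated exactly when deleting the eliminated couplings lowers the Jacobi spectral radius. A divergent iteration remains divergent, although it need not diverge faster.

The SOR constants $1/2$ and $50$ are not claimed to be optimal, and for $r<w$ our proof does not give explicit constants. Finding the best constants, and deciding how far consistent ordering can be relaxed, are left open.
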